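\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbf{R}}}
\def\ba{{\boldsymbol a}}
\def\bd{{\boldsymbol d}}
\def\bg{{\boldsymbol g}}
\def\bs{{\boldsymbol s}}
\def\bu{{\boldsymbol u}}
\def\bv{{\boldsymbol v}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\te{{\tilde\epsilon}}

\begin{document}
\title{Using Compactness to Prove Convergence of Modified L-BFGS for
Neural Network Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Lee and Wright for
the modified L-BFGS method with which they train neural networks to
detect line outages. The difficulty in this theorem is to confine the
eigenvalues of all the L-BFGS matrices to one positive interval.
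Earlier proofs do so by introducing a second recursion, for the inverse
matrix, and carrying two estimates through the updates. Our proof needs
neither the second recursion nor the estimates. Rescaling a stored pair
of vectors does not change the L-BFGS matrix, and the rescaled pairs lie
in a compact set. The quadratic form of the matrix is therefore a
positive continuous function on a compact set, which gives both
eigenvalue bounds at once. We obtain the bounds on the search
directions, the $O(t^{-1/2})$ rate for the gradient, and stationarity of
accumulation points, for the original algorithm and under the original
assumptions.
\end{abstract}

\section{Introduction}

The limited-memory BFGS method (L-BFGS) \cite{Noc80,LiuN89} is a
standard tool for minimizing smooth functions of many variables. It
obtains a search direction by multiplying the gradient by a matrix built
from a few stored pairs, each consisting of a step and the resulting
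change in the gradient. On a nonconvex problem, some pairs show too
little positive curvature to be used safely. In their work on detecting
line outages in power grids, Lee and Wright \cite{LeeW17} train neural
networks with a version of L-BFGS that discards such pairs, adapting a
rule of Li and Fukushima \cite{LiF01}. Their main theoretical result
\cite[Theorem~3]{LeeW17} says that the search directions are uniformly
comparable in length to the gradient, and make a uniformly acute angle
with its negative. From it they derive a convergence rate
\cite[Corollary~1]{LeeW17} and the existence of a stationary
accumulation point \cite[Theorem~2]{LeeW17}. In this paper, we prove all
three statements by a simpler argument. (The remaining theorem of
\cite{LeeW17} applies a published result to a different algorithm,
SpaRSA, and is not our subject.)

Earlier proofs of the underlying eigenvalue bounds are of two kinds. The
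first, used by Liu and Nocedal \cite{LiuN89}, passes to the inverse of
the L-BFGS matrix, bounds its trace from above, and bounds its
determinant from below. This is the route taken in \cite{LeeW17}.
Berahas, Nocedal, and Tak\'a\v{c} \cite{BerNT16} had applied it to a
multi-batch method with the same curvature test, and a variant appears
in the recent work \cite{Li26}. Proofs of the second kind estimate the
operator norms of the matrix and its inverse
\cite{GowGR16,WanMGL17,ManAM23}. The simplest proof that we know is of
this kind, and is given by Mannel, Aggrawal, and Modersitzki
\cite[Lemma~4.1]{ManAM23}; see also \cite{Man24}. It avoids
determinants, but still requires two update formulas, the fact that they
generate mutually inverse matrices, and an inductive estimate for each.

We do not follow the eigenvalues from one update to the next. Instead,
we regard the L-BFGS matrix as a function of the stored pairs, and
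observe that the domain of this function can be taken to be compact.
Positive definiteness, which every analysis needs in any case, is then
automatically uniform.

The ingredients are not new. That the update preserves positive
definiteness is a textbook fact \cite[Section~6.1]{NocW06}. Its
invariance under rescaling of a pair is also well known, and is used for
another purpose in \cite[Lemma~4.3]{LiuLW26}. The passage from
eigenvalue bounds to a convergence rate is the usual analysis of
backtracking, as in \cite{LeeW17}. Our contribution is the compactness
argument that replaces the eigenvalue estimates, which we have not found
in the literature. We prove everything that we use beyond elementary
calculus and linear algebra.

Section~\ref{sec:setting} describes the training problem and the
algorithm. Section~\ref{sec:analysis} contains the proof and compares it
with its predecessors. The Appendix, which the proof does not use,
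supplies explicit constants.

\section{Neural Network Training by Modified L-BFGS}
\label{sec:setting}

In this section, we recall the setting of \cite{LeeW17} and state the
convergence guarantee. Throughout, $\|\cdot\|$ is the Euclidean norm or
the operator norm that it induces.

\subsection{The Training Problem}

Given feature vectors $\ba_i$ with labels $b_i$, $i=1,\dotsc,n$, a
network with $N$ hidden layers is trained by minimizing
\begin{equation} \label{eq:f}
f(W) := \sum_{i=1}^n \ell(W_{N+1}\ba_i^N, b_i)
 + \frac{\epsilon}{2}\sum_{j=1}^{N+1}\|W_j\|_F^2,
\end{equation}
where $\ba_i^0=\ba_i$ and $\ba_i^j=\sigma(W_j\ba_i^{j-1})$ for
$j=1,\dotsc,N$. Here $\epsilon>0$, the activation $\sigma$ is twice
continuously differentiable and acts componentwise, and
$\ell(\bu,b)=\log\sum_k e^{u_k}-u_b$ is the multiclass logistic loss. We
view $W=(W_1,\dotsc,W_{N+1})$ as a vector in $\R^p$.

Fix any initial point $W^0$. Since $\ell$ is smooth and nonnegative, $f$
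is twice continuously differentiable and
$f(W)\ge\frac{\epsilon}{2}\|W\|^2$. In particular, $f\ge0$ and the
level set
\[
\Omega := \{W \mid f(W)\le f(W^0)\}
\]
is compact. Smoothness, nonnegativity, and compactness of $\Omega$ are
the only properties of $f$ that we need.

\subsection{The L-BFGS Matrix}

For a pair $z=(\bs,\by)\in\R^p\times\R^p$ with $\by^T\bs>0$, the BFGS
update of a symmetric matrix $B$ is
\begin{equation} \label{eq:update}
B^+ := V^TBV+\frac{\bs\bs^T}{\by^T\bs},
\quad\text{where } V := I-\frac{\by\bs^T}{\by^T\bs}.
\end{equation}
The pair also determines a scaling factor
\begin{equation} \label{eq:theta}
\theta(z) := \frac{\by^T\bs}{\by^T\by}>0.
\end{equation}
Given $k\ge1$ such pairs, the L-BFGS matrix $\Phi_k(z_1,\dotsc,z_k)$ is
obtained by starting from $\theta(z_k)I$ and applying \eqref{eq:update}
with $z_1,\dotsc,z_k$ in turn. When there are no pairs, we set
$\Phi_0:=I$. Unrolling this definition gives the expanded formula
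displayed in \cite{LeeW17}.

\subsection{The Modified Algorithm}

\begin{algorithm}
\caption{Modified L-BFGS method of \cite{LeeW17}}
\label{alg:lbfgs}
Given $W^0$, an integer $m\ge0$, $\te>0$, and $\beta,\gamma\in(0,1)$\;
\For{$t=0,1,2,\dotsc$}{
  $\bg_t\leftarrow\nabla f(W^t)$, and stop if $\bg_t=0$\;
  Let $z_1,\dotsc,z_k$ be the last $m$ accepted pairs (all of them, if
  there are fewer), oldest first\;
  $B_t\leftarrow\Phi_k(z_1,\dotsc,z_k)$ and $\bd_t\leftarrow-B_t\bg_t$\;
  Let $\eta_t$ be the largest $\eta\in\{1,\beta,\beta^2,\dotsc\}$ that
  satisfies \eqref{eq:armijo}\;
  $W^{t+1}\leftarrow W^t+\eta_t\bd_t$\;
  $\bs_t\leftarrow W^{t+1}-W^t$ and
  $\by_t\leftarrow\nabla f(W^{t+1})-\bg_t$\;
  Accept $(\bs_t,\by_t)$ if $\by_t^T\bs_t\ge\te\|\bs_t\|^2$\;
}
\end{algorithm}

The method is shown in Algorithm~\ref{alg:lbfgs}. Writing
$\bg_t=\nabla f(W^t)$, it backtracks along the direction $\bd_t$ until
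the Armijo condition
\begin{equation} \label{eq:armijo}
f(W^t+\eta\bd_t)\le f(W^t)+\gamma\eta\,\bg_t^T\bd_t
\end{equation}
is met. In Section~\ref{sec:analysis}, we prove that the algorithm is
well defined, that its iterates stay in $\Omega$, and that
\begin{equation} \label{eq:sum}
\sum\nolimits_t\|\bg_t\|^2<\infty.
\end{equation}
These facts yield the following guarantee, which contains
\cite[Theorem~2]{LeeW17}.

\begin{theorem} \label{th:conv}
Either Algorithm~\ref{alg:lbfgs} stops at a stationary point of $f$, or
the sequence $\{W^t\}$ has accumulation points and all of them are
stationary.
\end{theorem}
\begin{proof}
An infinite sequence in the compact set $\Omega$ has an accumulation
point. By \eqref{eq:sum} we have $\bg_t\to0$, so the continuous map
$\nabla f$ vanishes at every such point.
\end{proof}

Only one stationary accumulation point is asserted in \cite{LeeW17}. The
stronger form is known for related variants of L-BFGS
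\cite{ManAM23,Man24}.

\section{Convergence Analysis}
\label{sec:analysis}

We begin with two lemmas about the function $\Phi_k$, which make no
reference to $f$, and then apply them to the algorithm.

\subsection{Two Lemmas on the L-BFGS Matrix}

The first lemma is the textbook fact mentioned in the introduction.

\begin{lemma} \label{lem:pd}
If each of the pairs $z_1,\dotsc,z_k$ satisfies $\by^T\bs>0$, then
$\Phi_k(z_1,\dotsc,z_k)$ is symmetric positive definite.
\end{lemma}
\begin{proof}
The starting matrix is a positive multiple of $I$, and
\eqref{eq:update} preserves symmetry. If $B$ is positive definite and
$\bx\ne0$, both terms on the right-hand side of
\begin{equation} \label{eq:form}
\bx^TB^+\bx=(V\bx)^TB(V\bx)+\frac{(\bs^T\bx)^2}{\by^T\bs}
\end{equation}
are nonnegative. The second is positive unless $\bs^T\bx=0$, in which
case $V\bx=\bx$ and the first is positive.
\end{proof}

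The second lemma takes the place of the eigenvalue estimates.

\begin{lemma} \label{lem:compact}
Given $m$ and $L\ge\te>0$, there exist $M_1\ge M_2>0$ such that
\[
M_2I\preceq\Phi_k(z_1,\dotsc,z_k)\preceq M_1I
\]
whenever $0\le k\le m$ and each of the pairs satisfies
\begin{equation} \label{eq:pairs}
\bs\ne0,\quad \by^T\bs\ge\te\|\bs\|^2,\quad \|\by\|\le L\|\bs\|.
\end{equation}
\end{lemma}
\begin{proof}
Dividing both vectors of a pair by $\|\bs\|$ changes none of the
fractions in \eqref{eq:update} and \eqref{eq:theta}. We may therefore
assume that every pair lies in the compact set
\[
Z:=\{(\bs,\by)\mid \|\bs\|=1,\ \by^T\bs\ge\te,\ \|\by\|\le L\}.
\]
The denominators $\by^T\bs$ and $\by^T\by$ do not vanish on $Z$, so
\[
(\bx,z_1,\dotsc,z_k)\mapsto\bx^T\Phi_k(z_1,\dotsc,z_k)\,\bx
\]
is continuous on the compact set $\{\bx\mid\|\bx\|=1\}\times Z^k$. It is
positive there by Lemma~\ref{lem:pd}, so it has a finite maximum and a
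positive minimum. Let $M_1$ be the largest of these maxima and $M_2$ the
smallest of these minima, over $k=0,1,\dotsc,m$.
\end{proof}

\subsection{Proof of the Direction and Gradient Bounds}

We can now prove the main result, \cite[Theorem~3]{LeeW17}.

\begin{theorem} \label{th:main}
For any $W^0$, Algorithm~\ref{alg:lbfgs} applied to \eqref{eq:f} is well
defined and its iterates lie in $\Omega$. There are constants
$M_1\ge M_2>0$ and $\delta>0$ such that, at every iteration with
$\bg_t\ne0$,
\begin{gather}
M_2I\preceq B_t\preceq M_1I, \label{eq:B}\\
M_2\|\bg_t\|\le\|\bd_t\|\le M_1\|\bg_t\|, \label{eq:length}\\
\delta\le\frac{-\bg_t^T\bd_t}{\|\bg_t\|\|\bd_t\|}\le1. \label{eq:angle}
\end{gather}
\end{theorem}
\begin{proof}
Suppose that $\bg_t\ne0$ and that all earlier steps are nonzero. The
accepted pairs then have $\by^T\bs>0$, so Lemma~\ref{lem:pd} gives
$\bg_t^T\bd_t<0$. Since $f$ is differentiable and $\gamma<1$, condition
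\eqref{eq:armijo} holds for all small $\eta>0$. Thus the next step
exists, is nonzero, and decreases $f$. The first claim follows by
induction.

Choose $L\ge\te$ that bounds $\|\nabla^2f\|$ on a closed ball containing
$\Omega$. Then $\|\by_t\|\le L\|\bs_t\|$ for all $t$, so every accepted
pair satisfies \eqref{eq:pairs}, and Lemma~\ref{lem:compact} gives
\eqref{eq:B}. As $\bd_t=-B_t\bg_t$, we obtain \eqref{eq:length} and
\[
\|\bg_t\|\|\bd_t\|\ge-\bg_t^T\bd_t\ge M_2\|\bg_t\|^2
\ge\frac{M_2}{M_1}\|\bg_t\|\|\bd_t\|,
\]
which is \eqref{eq:angle} with $\delta=M_2/M_1$.
\end{proof}

The rate in \cite[Corollary~1]{LeeW17} follows in the usual way.

\begin{corollary} \label{cor:rate}
For any $W^0$, the bound \eqref{eq:sum} holds, and
\[
\min_{0\le i\le t}\|\nabla f(W^i)\|=O(t^{-1/2}).
\]
\end{corollary}
\begin{proof}
The gradient is bounded on $\Omega$, so the directions $\bd_t$ are
bounded by \eqref{eq:length}. Hence one closed ball contains
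$W^t+\eta\bd_t$ for all $t$ and all $\eta\in[0,1]$. Let $\bar L>0$ bound
$\|\nabla^2f\|$ on this ball. By \eqref{eq:B} we have
$B_t^2\preceq M_1B_t$, and so $\|\bd_t\|^2\le-M_1\bg_t^T\bd_t$. For
$\eta\in(0,1]$, Taylor's theorem now gives
\[
f(W^t+\eta\bd_t)\le f(W^t)
 +\eta\left(1-\tfrac12\bar LM_1\eta\right)\bg_t^T\bd_t .
\]
A trial value $\eta$ can thus fail \eqref{eq:armijo} only if it exceeds
$\bar\eta:=2(1-\gamma)/(\bar LM_1)$, so
$\eta_t\ge\min(1,\beta\bar\eta)$. With
$c:=\gamma M_2\min(1,\beta\bar\eta)$, we deduce from \eqref{eq:armijo}
and \eqref{eq:B} that
\[
c\|\bg_t\|^2\le f(W^t)-f(W^{t+1}).
\]
Summing and using $f\ge0$, we get $\sum_t\|\bg_t\|^2\le f(W^0)/c$. The
smallest of the first $t+1$ terms is therefore at most
$f(W^0)/(c(t+1))$.
\end{proof}

This also completes the proof of Theorem~\ref{th:conv}.

\subsection{Why Is This Proof Simpler?}

\begin{table}
\centering
\caption{Ingredients used to obtain the bound \eqref{eq:B}.}
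\label{tbl:compare}
\begin{tabular}{@{}l|c|c|c@{}}
 & \cite{LeeW17} & Via \cite{ManAM23} & Here\\
\hline
Positive definiteness & Yes & Yes & Yes\\
Lipschitz bound $\|\by\|\le L\|\bs\|$ & Yes & Yes & Yes\\
Two-sided estimate of $\theta(z)$ & Yes & Yes & No\\
Update formula for the inverse & Yes & Yes & No\\
Update formula for the determinant & Yes & No & No\\
Estimates carried through the updates & Two & Two & None\\
Rescaling the pairs to a compact set & No & No & Yes
\end{tabular}
\end{table}

Table~\ref{tbl:compare} lists what each proof needs in order to reach
\eqref{eq:B}. The first two rows are common to all of them. Beyond these
rows, the earlier proofs must bound the starting matrix, invert the
update, and control each end of the spectrum by its own calculation. We
replace all of these steps by a rescaling and the extreme value theorem,
which was already needed to produce $L$.

The rescaling is the essential step. The steps $\bs_t$ tend to zero, so
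the raw pairs approach $(0,0)$, where \eqref{eq:update} is undefined,
and continuity alone says nothing. After rescaling, each hypothesis has
one role. The curvature test keeps the pairs away from the zeros of the
denominators, smoothness of $f$ keeps them bounded, and the limited
memory leaves only finitely many functions $\Phi_k$ to consider.

Because the proof makes no estimate of the update, it applies unchanged
to any update that is continuous, preserves symmetric positive
definiteness when $\by^T\bs>0$, and is unaffected by rescaling the pair.
An example is the DFP update
\[
B^+=B-\frac{B\by\by^TB}{\by^TB\by}+\frac{\bs\bs^T}{\by^T\bs}.
\]
(By the Cauchy--Schwarz inequality, the first two terms form a positive
semidefinite matrix with kernel spanned by $\by$, and the quadratic form
of the last term is positive at $\by$.) For direct estimates on a damped
limited-memory DFP method, see \cite{ZhaLSL22}.

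Lemma~\ref{lem:compact} relies on finite dimension and gives no formula
for $M_1$ and $M_2$, whereas \cite{ManAM23} obtains explicit constants
in Hilbert space. The statements in \cite{LeeW17} are finite-dimensional
and assert only that the constants exist, so they are recovered in full.
When formulas are wanted, they can be read off from \eqref{eq:form}, as
we show in the Appendix.

\section{Conclusions}

We have reproved the convergence results of Lee and Wright for modified
L-BFGS, with no change to the algorithm or the assumptions. The uniform
eigenvalue bounds, which take up most of the original analysis, follow
from positive definiteness once the stored pairs are rescaled to lie in
a compact set. The same argument covers other limited-memory methods
whose updates are continuous, scale invariant, and positive definite.

\begin{thebibliography}{99}

\bibitem{Noc80}
J.~Nocedal, ``Updating quasi-Newton matrices with limited storage,''
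\emph{Math. Comp.}, vol.~35, pp. 773--782, 1980.

\bibitem{LiuN89}
D.~C. Liu and J.~Nocedal, ``On the limited memory BFGS method for large
scale optimization,'' \emph{Math. Program.}, vol.~45, pp. 503--528,
1989.

\bibitem{LeeW17}
C.-p. Lee and S.~J. Wright, ``Using neural networks to detect line
outages from PMU data,'' arXiv:1710.05916, 2017.

\bibitem{LiF01}
D.-H. Li and M.~Fukushima, ``On the global convergence of the BFGS
method for nonconvex unconstrained optimization problems,'' \emph{SIAM
J. Optim.}, vol.~11, no.~4, pp. 1054--1064, 2001.

\bibitem{BerNT16}
A.~S. Berahas, J.~Nocedal, and M.~Tak\'a\v{c}, ``A multi-batch L-BFGS
method for machine learning,'' in \emph{Advances in Neural Information
Processing Systems}, 2016, arXiv:1605.06049.

\bibitem{Li26}
D.~Li, ``On the condition number upper bound of the L-BFGS inverse
Hessian approximation matrix with a two-sided geometric envelope
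safeguarding mechanism,'' arXiv:2607.05836, 2026.

\bibitem{GowGR16}
R.~M. Gower, D.~Goldfarb, and P.~Richt\'arik, ``Stochastic block BFGS:
Squeezing more curvature out of data,'' arXiv:1603.09649, 2016.

\bibitem{WanMGL17}
X.~Wang, S.~Ma, D.~Goldfarb, and W.~Liu, ``Stochastic quasi-Newton
methods for nonconvex stochastic optimization,'' arXiv:1607.01231, 2016.

\bibitem{ManAM23}
F.~Mannel, H.~O. Aggrawal, and J.~Modersitzki, ``A structured L-BFGS
method and its application to inverse problems,'' arXiv:2310.07296,
2023.

\bibitem{Man24}
F.~Mannel, ``A globalization of L-BFGS and the Barzilai--Borwein method
for nonconvex unconstrained optimization,'' arXiv:2401.03805, 2024.

\bibitem{NocW06}
J.~Nocedal and S.~J. Wright, \emph{Numerical Optimization}, 2nd~ed.
Springer, 2006.

\bibitem{LiuLW26}
B.~Liu, C.~Li, and Z.~Wen, ``The minimum Q-order of BFGS with exact line
search is one,'' arXiv:2609.00596, 2026.

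\bibitem{ZhaLSL22}
J.~Zhang, H.~Liu, A.~M.-C. So, and Q.~Ling, ``Variance-reduced
stochastic quasi-Newton methods for decentralized learning: Part II,''
arXiv:2201.07733, 2022.

\end{thebibliography}

\appendix

\subsection{Explicit Constants}

We show here that constants of the same form as in
\cite[Lemma~4.1]{ManAM23}, independent of the dimension $p$, can also be
obtained without inverting the update. Let $\kappa:=L/\te\ge1$, and for
$j\ge0$ define
\[
\lambda_j:=\frac{\te}{(j+1)L^2},\qquad
\Lambda_j:=\frac{(5\kappa^2)^j}{\te}.
\]

\begin{lemma}
Lemma~\ref{lem:compact} holds with $M_1=\max(1,\Lambda_m)$ and
$M_2=\min(1,\lambda_m)$.
\end{lemma}
\begin{proof}
The case $k=0$ is immediate. For $k\ge1$, we show that the matrix
reached after $j$ updates has its eigenvalues in
$[\lambda_j,\Lambda_j]$. By \eqref{eq:pairs} and the Cauchy--Schwarz
inequality, every pair $z=(\bs,\by)$ satisfies
\[
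\lambda_0\le\theta(z)\le\frac{\|\bs\|^2}{\by^T\bs}\le\Lambda_0,
\]
which settles $j=0$. Suppose that
$\lambda_jI\preceq B\preceq\Lambda_jI$, and update $B$ with $z$. Split
any $\bx$ as $\bv+\bu$, where $\bv:=V\bx$ and
$\bu:=(\bs^T\bx/\by^T\bs)\,\by$. Then \eqref{eq:form} reads
\[
\bx^TB^+\bx=\bv^TB\bv+\theta(z)\|\bu\|^2 .
\]
Since $\|\bu\|\le\kappa\|\bx\|$ and hence $\|\bv\|\le2\kappa\|\bx\|$,
the right-hand side is at most
$5\kappa^2\Lambda_j\|\bx\|^2=\Lambda_{j+1}\|\bx\|^2$. In the other
direction, the triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\|\bx\|^2
&\le\left(\lambda_j^{-1}+\lambda_0^{-1}\right)
 \left(\lambda_j\|\bv\|^2+\lambda_0\|\bu\|^2\right)\\
&\le\lambda_{j+1}^{-1}\,\bx^TB^+\bx,
\end{align*}
which completes the induction.
\end{proof}

\end{document}
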